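# Optimal Global Tests for Functional Regression: Which Rates Does the Covariance Allow?

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper determines which minimax rates can occur for testing a zero slope in the functional linear model when the reproducing kernel and the covariance kernel are fixed and the law of the predictor is otherwise free. Under a monotonicity condition, a sequence is such a rate if and only if it satisfies an inequality of Kraft type. When the eigenvalues associated with the two kernels decay like $k^{-2r}$, every rate $n^{-a}$ with $0<a<1/2$ occurs, so the usual rate $n^{-2r/(4r+1)}$ is neither an upper nor a lower bound. The rate $(\log n\cdot\log\log n\cdot\log\log\log n\cdots/n)^{1/2}$ also occurs, and nothing of smaller order does. For exponential decay, no monotone rate of this kind improves on the Gaussian one. We also find the exact set of exponents under a moment condition. The two kernels determine the rate when the smoothed predictor has $8r+2$ moments, and no smaller number suffices.

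## 1. Introduction

The functional linear model relates a scalar response to a random curve through
$$Y_i=\int_0^1\beta(t)X_i(t)\,dt+\epsilon_i,\qquad i=1,\dots,n.\tag{1}$$
Let $\Gamma$ be the covariance of the curves and write $\|\beta\|_\Gamma^2=\langle\Gamma\beta,\beta\rangle$. Qu and Wang (2017) considered testing $H_0:\beta=0$ against slopes in a reproducing kernel Hilbert space $\mathcal H(K)$ with $\|\beta\|_\Gamma\ge\rho_n$. They concluded that the minimax rate is $n^{-2r/(4r+1)}$ when the eigenvalues of $K^{1/2}\Gamma K^{1/2}$ are of order $k^{-2r}$. Their lower bound restricts the law of $X$ only through $\Gamma$. We ask what the two kernels really determine: *with $K$ and $\Gamma$ fixed, which sequences can be the minimax rate?*

As an example, let $X$ be a Student $t$ process with $\nu>2$ degrees of freedom. The largest of the $n$ curves has norm of order $n^{1/\nu}$. Its direction is random, so it is unlikely to be nearly orthogonal to a given slope. The response attached to this one curve therefore detects any slope with $\|\beta\|_\Gamma\gg n^{-1/\nu}$. For $\nu<2+1/(2r)$ this beats $n^{-2r/(4r+1)}$, so Theorem 3(a) of Qu and Wang needs a further hypothesis. Their proof builds the alternative from the sample covariance, which allows the slope to depend on the observed curves.

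Tests based on principal components were developed by Cardot et al. (2003), Hilgert, Mas and Verzelen (2013) and Lei (2014). Hilgert et al. proved the lower bound for Gaussian predictors when $K$ and $\Gamma$ share their eigenfunctions, and matched it under moment conditions on the scores. Shang and Cheng (2015) obtained the same upper bound with a roughness penalty. Spectral rates also arise for kernel tests in nonparametric regression (Liu, Shang and Cheng, 2018; Sang, Lin and Zhu, 2026). In estimation, the design law is known to matter beyond its covariance (Mourtada, 2022; Pathak, Wainwright and Xiao, 2024). It cannot improve the prediction rate of Cai and Yuan (2012), however, since the Kullback–Leibler divergences in (1) depend only on $\Gamma$.

The closest precedent for an improvement in testing is Arias-Castro (2012). He showed that an experimenter with a given energy budget obtains a large gain in detection by spending it on a few random directions. He also stressed that the gain comes from averaging over the design. We use this mechanism, but here a single law with prescribed covariance must serve all sample sizes and all dimensions at once. Ingster, Tsybakov and Verzelen (2010) found a related dimension-free rate, $n^{-1/4}$, for Gaussian designs with known error variance.

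In this paper we prove a lower bound valid for every predictor law, together with a converse that identifies all regular minimax rates. We then find the fastest rate and the exact effect of moment conditions. No alignment between $K$ and $\Gamma$ is assumed.

Section 2 introduces the tests and treats the example. Section 3 states the main results, Section 4 evaluates them in two cases, and Section 5 discusses their limits. The proofs occupy Sections 6 and 7.

## 2. Generalized Likelihood Ratio Tests

### 2.1 Notation and definitions

Let $\mathcal P(\Gamma)$ be the set of centered laws on $L_2[0,1]$ with trace class covariance $\Gamma$. The $X_i$ are independent with law $P\in\mathcal P(\Gamma)$. The $\epsilon_i$ are independent $N(0,1)$ variables, independent of the curves. None of our tests uses the value of the error variance.

For a continuous reproducing kernel $K$, put
$$\mathcal F(\rho)=\{\beta:\|\beta\|_{\mathcal H(K)}\le1,\ \|\beta\|_\Gamma\ge\rho\},$$
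$$\gamma_n(P,\rho)=\inf_\phi\Big\{\mathbb P_0(\phi=1)+\sup_{\beta\in\mathcal F(\rho)}\mathbb P_\beta(\phi=0)\Big\}.$$
Tests may be randomized and may depend on $P$, and a supremum over the empty set is zero. A sequence $\rho_n$ is *attainable* under $P$ if $\gamma_n(P,c_n\rho_n)\to0$ whenever $c_n\to\infty$. It is the *minimax rate* under $P$ if, in addition, $\gamma_n(P,c_n\rho_n)\to1$ whenever $c_n\to0$.

Assume that $K^{1/2}\Gamma K^{1/2}$ has infinitely many positive eigenvalues $s_1\ge s_2\ge\cdots$, with orthonormal eigenfunctions $\varphi_k$. The eigenvalues are summable, so $s_k\asymp k^{-2r}$ entails $r>1/2$. We write
$$a_0=\frac{2r}{4r+1}.$$

The *scores* $\xi_k=s_k^{-1/2}\langle X,K^{1/2}\varphi_k\rangle$ are centered and uncorrelated with unit variance. For $\beta=K^{1/2}g$, set $\theta_k=s_k^{1/2}\langle g,\varphi_k\rangle$. Then
$$\langle\beta,X\rangle=\sum_k\theta_k\xi_k,\qquad\|\beta\|_\Gamma=|\theta|,$$
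where $|\cdot|$ is the Euclidean or $\ell_2$ norm. The unit ball of $\mathcal H(K)$ corresponds to the ellipsoid $\sum_k\theta_k^2/s_k\le1$. Finally, $f\in\mathbb R^n$ denotes the vector with entries $\langle\beta,X_i\rangle$.

### 2.2 The smoothing spline test

Let $A$ be a symmetric $n\times n$ matrix with $0\le A\le I$, chosen without the responses. Put
$$\mathrm{RSS}_0=|\mathbf Y|^2,\qquad\mathrm{RSS}_1=\mathbf Y^T(I-A)\mathbf Y,\qquad d=\max(1,\operatorname{tr}A).$$
The test associated with $A$ rejects $H_0$ when
$$\frac{\mathrm{RSS}_0-\mathrm{RSS}_1}{\mathrm{RSS}_0}>\frac{\operatorname{tr}A+z\sqrt d}{n}.\tag{2}$$
The left side is an increasing function of the likelihood ratio statistic $\frac n2\log(\mathrm{RSS}_0/\mathrm{RSS}_1)$. In asymptotic statements, $z$ tends to infinity sufficiently slowly.

The minimizer of $n^{-1}\sum_i(Y_i-\langle\beta,X_i\rangle)^2+\lambda\|\beta\|^2_{\mathcal H(K)}$ has hat matrix $S=\Sigma(\Sigma+n\lambda I)^{-1}$, where $\Sigma_{ij}=\langle KX_i,X_j\rangle$. The *spline test* is (2) with $A=2S-S^2$ and $\lambda=n^{-2a_0}$. For spline kernels it uses the statistic of Qu and Wang, except that the polynomial part is penalized too.

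### 2.3 The largest-curve test

Let $i^*$ maximize $\|X_i\|$. The *largest-curve test* is (2) with $A$ the projection onto coordinate $i^*$. It compares $Y_{i^*}^2$ with the average squared response.

**Theorem 1.** *Let $X=RG$, where $G$ is centered Gaussian with covariance $\Gamma$ and $R\ge0$ is independent of $G$. Suppose that $\mathbb ER^2=1$ and $\mathbb P(R>x)\asymp x^{-\nu}$ as $x\to\infty$, for some $\nu>2$.*

*(a) If $c_n\to\infty$, both errors of the largest-curve test tend to zero uniformly over all $\beta\in L_2$ with $\|\beta\|_\Gamma\ge c_nn^{-1/\nu}$.*

*(b) If $s_k\asymp k^{-2r}$, the minimax rate is $\min(n^{-1/\nu},n^{-a_0})$. It is attained by rejecting when either the spline test or the largest-curve test rejects.*

## 3. Optimal Test

### 3.1 Minimax lower bound

Write $V_k=k^{-1}\sum_{j\le k}\xi_j^2$, so that $\mathbb EV_k=1$ under every $P\in\mathcal P(\Gamma)$.

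**Theorem 2.** *Let $P\in\mathcal P(\Gamma)$ and $k\ge1$.*

*(a) If $\rho^2\le s_k$, then*
$$\{1-\gamma_n(P,\rho)\}^2\le\frac{2n^2\rho^4}{k}+2n\,\mathbb E\min(1,\rho^4V_k^2).\tag{3}$$

*(b) Let $\rho_n$ be any positive sequence and let $0<\gamma<1$. Let $\mathcal N$ be the set of $n$ for which $\gamma_n(P,\rho_n)\le\gamma$ and $\rho_n^2\le\min\{s_k,(1-\gamma)\sqrt k/(2n)\}$. Then*
$$\sum_{n\in\mathcal N}\frac1{n^2\rho_n^2}\le\frac{64}{(1-\gamma)^2}.\tag{4}$$

The usual Gaussian lower bound for $\rho_n^2$ in dimension $k$ is $\min(s_k,\sqrt k/n)$. To beat it at sample sizes of order $n$, a law must spend a fraction of about $1/(n\rho_n^2)$ of the variance of its first $k$ scores on large curves. Inequality (4) says that these fractions share one budget, as the terms of Kraft's inequality do.

If the slope may depend on the curves, the bound of Qu and Wang is valid for every law. Let $\gamma_n(\rho\mid\mathbf X)$ be the minimax error with the curves held fixed.

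**Proposition 1.** *If $s_k\asymp k^{-2r}$ and $\rho_n=o(n^{-a_0})$, then $\gamma_n(\rho_n\mid\mathbf X)\to1$ in probability under every $P\in\mathcal P(\Gamma)$.*

The curves are ancillary, yet conditioning on them can change the exponent of the rate. This resembles the ancillarity paradox of Brown (1990), which concerns admissibility.

### 3.2 The set of minimax rates

Call a positive sequence $\rho_n$ *regular* if it is nonincreasing, tends to zero, and $n\rho_n^2$ is nondecreasing. For such sequences, (4) is the only restriction.

**Theorem 3.** *Assume $\inf_ks_{k+1}/s_k>0$. A regular sequence $\rho_n$ is the minimax rate under some $P\in\mathcal P(\Gamma)$ if and only if, for some $C>0$,*
$$\sup_{k\ge1}\ \sum_{n:\ C\rho_n^2\le\min(s_k,\sqrt k/n)}\frac1{n^2\rho_n^2}<\infty.\tag{5}$$

Define $\Lambda(x)=1$ for $1\le x\le e$ and $\Lambda(x)=\log x\cdot\Lambda(\log x)$ for $x>e$. Thus $\Lambda(n)$ is the product of all iterated logarithms of $n$ that exceed one. Put
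$$\rho_n^*=\Big\{\frac{\Lambda(n)}n\Big\}^{1/2}=\Big(\frac{\log n\cdot\log\log n\cdot\log\log\log n\cdots}{n}\Big)^{1/2}.$$

**Theorem 4.** *(a) Let $s_k\asymp k^{-2r}$. The sequence $\rho_n^*$ is regular, and every regular $\rho_n\gtrsim\rho_n^*$ is the minimax rate under some $P\in\mathcal P(\Gamma)$. On the other hand, for every $P\in\mathcal P(\Gamma)$ and $c>0$,*
$$\limsup_{n\to\infty}\gamma_n(P,c\rho_n^*)\ge1-8c.$$

*(b) Let $s_k\asymp e^{-2rk}$ with $r>0$. A regular sequence is the minimax rate under some $P\in\mathcal P(\Gamma)$ if and only if $\rho_n\gtrsim(\log n)^{1/4}n^{-1/2}$.*

In case (a), no sequence of order $o(\rho_n^*)$ is attainable. In particular, the product cannot be stopped after a fixed number of factors. The boundary $\rho_n^*$ does not depend on $r$.

### 3.3 Moment conditions

Let $s_k\asymp k^{-2r}$, $q>2$ and $1/2<b\le r$. Denote by $\mathcal P_{q,b}$ the set of $P\in\mathcal P(\Gamma)$ with
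$$\mathbb E\Big(\sum_kk^{-2b}\xi_k^2\Big)^{q/2}<\infty.\tag{6}$$
This covers two natural conditions.

- For $b=r$ and arbitrary kernels, (6) means $\mathbb E\|K^{1/2}X\|^q<\infty$. It is implied by $\mathbb E\|X\|^q<\infty$.
- If $K$ and $\Gamma$ have the same $k$th eigenfunction for every $k$, with eigenvalues of orders $k^{-2m}$ and $k^{-2b}$, then $r=m+b$ and (6) means $\mathbb E\|X\|^q<\infty$.

Set
$$a_1=\frac{r(q-2)}{2bq},\qquad a_2=\frac12-\frac{q-2}{8bq-2\min(q,4)},$$
and let $a_-=\min(a_0,a_1)$ and $a_+=\max(a_0,a_2)$.

**Theorem 5.** *(a) Under every $P\in\mathcal P_{q,b}$, the spline test attains $n^{-a_-}$, and $\gamma_n(P,\rho_n)\to1$ whenever $\rho_n=o(n^{-a_+})$.*

*(b) For $a>0$, the sequence $n^{-a}$ is the minimax rate under some $P\in\mathcal P_{q,b}$ if and only if $a=a_0$ or $a_-<a<a_+$.*

Take $b=r$. The lower bound $n^{-a_0}$ holds throughout $\mathcal P_{q,r}$ exactly when $q\ge\max(8r-2,4r+1)$. The two kernels determine the rate exactly when $q\ge8r+2$. In the aligned case, the corresponding number of moments of $\|X\|$ is $(8r+2)/(4m+1)$.

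For their upper bound, Qu and Wang assume the following condition.

**(A1)** $\int_0^1\mathbb EX(t)^4dt<\infty$, and $\mathbb E\langle X,\psi\rangle^4\le C(\mathbb E\langle X,\psi\rangle^2)^2$ for the eigenfunctions $\psi$ of $\Gamma$.

Without alignment, (A1) does not determine the rate either.

**Proposition 2.** *Suppose that $K$ has eigenvalues $\kappa_j\asymp j^{-2m}$ and uniformly bounded orthonormal eigenfunctions. Let $q=4$, $b=r-m>1/2$ and $a_-<a<a_+$. Then some predictor satisfies (A1), has $s_k\asymp k^{-2r}$, and has minimax rate $n^{-a}$.*

The spline kernel $1+\min(s,t)$ satisfies the hypothesis with $m=1$. Its eigenfunctions are proportional to $\cos\{x(1-t)\}$, with eigenvalues $x^{-2}$, where $x\tan x=1$.

## 4. Numerical Illustration

Table 1 evaluates Theorem 5 at $r=3$, where $a_0=6/13$. The entries are computed from the formulas.

| $q$ | $q$ moments of $\lVert K^{1/2}X\rVert$ | $q$ moments of $\lVert X\rVert$, aligned, $m=1$ |
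|---|---|---|
| 3 | $1/6,\ 16/33$ | $1/4,\ 10/21$ |
| 4 | $1/4,\ 21/44$ | $3/8,\ 13/28$ |
| 5 | $3/10,\ 53/112$ | $9/20,\ 6/13$ |
| 22 | $5/11,\ 6/13$ | $6/13,\ 6/13$ |
| 26 | $6/13,\ 6/13$ | $6/13,\ 6/13$ |

*Table 1. The extreme exponents $a_-$ and $a_+$.*

By Proposition 2, for $K=1+\min(s,t)$ and $r=3$, every exponent strictly between $3/8$ and $13/28$ occurs under (A1). This interval extends on both sides of $6/13$.

## 5. Discussion

The spline test attains the best exponent that can be guaranteed throughout a moment class. Individual laws in the class can allow faster testing. The tests in Theorem 1 do not need the law of $R$, whereas those constructed for Theorem 3 use $P$. We do not know whether one test can attain the minimax rate for every $P$.

The lower bound in Theorem 4(a) concerns infinitely many sample sizes, and does not exclude better performance along a subsequence. The faster tests also rely on model (1) being correct at the most extreme curves, which should be checked before they are used in practice.

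## 6. Proofs of Theorems

Lemmas 1–3 are stated and proved in Section 7. Constants $c,C$ may change from line to line.

### 6.1 Proof of Theorem 1

For (a), put $g_i=\langle\beta,G_i\rangle/\|\beta\|_\Gamma$, a standard normal variable. Fix $\eta,\zeta>0$. Since $\mathbb P(\|X\|>x)\ge cx^{-\nu}$ for large $x$, we have for large $n$
$$\mathbb P(\|X_{i^*}\|<\eta n^{1/\nu})\le\exp(-c\eta^{-\nu}).$$
Conditioning on $G_i$ and using a union bound gives
$$\mathbb P\big(\exists i:\|X_i\|\ge\eta n^{1/\nu},\ |g_i|\le\zeta\|G_i\|\big)\le C\eta^{-\nu}\,\mathbb E\big[\|G_1\|^\nu;\,|g_1|\le\zeta\|G_1\|\big].$$
The event in the last expectation has probability at most $\mathbb P(|g_1|\le\zeta^{1/2})+\mathbb P(\|G_1\|\ge\zeta^{-1/2})$. By the Cauchy–Schwarz inequality, the expectation tends to zero with $\zeta$, uniformly in $\beta$.

Outside the two displayed events, $|f_{i^*}|\ge\zeta\eta n^{1/\nu}\|\beta\|_\Gamma$. Taking first $\eta$ and then $\zeta$ small shows that $f_{i^*}^2/(1+\|\beta\|_\Gamma^2)\to\infty$ in probability, uniformly. Lemma 2 proves (a).

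For (b), the law of $|f|^2/(n\|\beta\|^2_\Gamma)=n^{-1}\sum_iR_i^2g_i^2$ does not depend on $\beta$, and this average tends to one. By Lemma 3 the spline test attains $n^{-a_0}$. With (a), this gives the upper bound.

For the lower bound, let $\rho=o\{\min(n^{-1/\nu},n^{-a_0})\}$ and apply (3), proved next, with $k=\lceil n^{2/(4r+1)}\rceil$. Then $\rho^2=o(s_k)$ and $n^2\rho^4/k\to0$. Here $V_k=R^2\chi_k^2/k$. With $\nu'=\min(\nu,3)$, Jensen's inequality and the tail bound give
$$n\,\mathbb E\min(1,\rho^4V_k^2)\le3n\,\mathbb E\min(1,\rho^4R^4)\le Cn\rho^{\nu'}.$$
This tends to zero because $a_0>1/3$. ∎

### 6.2 Proof of Theorem 2

We use the mixture method of Ingster (1993). Let $\theta_j=\rho k^{-1/2}\eta_j$ for $j\le k$, with independent random signs $\eta_j$, and let $\theta_j=0$ otherwise. This prior is supported on $\mathcal F(\rho)$ and does not depend on the curves.

Let $\Xi$ be the $n\times k$ matrix of scores. Put $\Omega=\rho^2k^{-1}\Xi^T\Xi$ and $W=\operatorname{tr}\Omega^2$. Given the curves, the second moment of the mixture likelihood ratio under $H_0$ is $\mathbb E\exp(\eta^T\Omega\eta')$, where $\eta'$ is an independent copy of $\eta$.

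Since $\cosh x\le e^{x^2/2}$, this expectation can only increase when $\eta$ and then $\eta'$ are replaced by standard normal vectors. For $W\le1/2$ it is therefore at most
$$\det(I-\Omega^2)^{-1/2}\le(1-W)^{-1/2}\le1+W.$$
Hence, for every value of $W$, the squared conditional total variation distance is at most $\min(1,2W)$. Averaging over the curves yields
$$\{1-\gamma_n(P,\rho)\}^2\le\mathbb E\min(1,2W).$$
Writing $V_{k,i}$ for the value of $V_k$ at the $i$th curve, we have
$$W=\rho^4\sum_iV_{k,i}^2+\frac{\rho^4}{k^2}\sum_{i\ne i'}\Big(\sum_{j\le k}\xi_{ij}\xi_{i'j}\Big)^2.$$
The second term has mean $n(n-1)\rho^4/k$. Subadditivity of $\min(1,\cdot)$ proves (a).

For (b), put $c_\gamma=(1-\gamma)^2/4$. By (3), every $n\in\mathcal N$ satisfies
$$n\,\mathbb E\min(1,\rho_n^4V_k^2)\ge c_\gamma.$$
For $j\in\mathbb Z$, let $\mathcal N_j=\{n\in\mathcal N:2^{-j-1}<\rho_n^2\le2^{-j}\}$ and $y_j=\mathbb E\min(1,4^{-j}V_k^2)$. Every $n\in\mathcal N_j$ is at least $c_\gamma/y_j$. Since $\sum_{n\ge x}n^{-2}\le2/x$,
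$$\sum_{n\in\mathcal N}\frac1{n^2\rho_n^2}\le\frac4{c_\gamma}\sum_j2^jy_j=\frac4{c_\gamma}\,\mathbb E\sum_j\min(2^j,2^{-j}V_k^2)\le\frac{16}{c_\gamma}\,\mathbb EV_k.$$
This is (4). ∎

### 6.3 Proof of Theorem 3

*Necessity.* If $\rho_n$ is attainable, there is a constant $C'$ with $\gamma_n(P,C'\rho_n)\le1/2$ for all large $n$. Theorem 2(b) gives (5) with $C=4C'^2$. The finitely many remaining $n$ contribute an amount bounded independently of $k$.

*Construction.* Suppose that (5) holds. For $l\ge0$ put
$$\delta_l=C_1\rho_{2^l}^2,\qquad w_l=2^l\delta_l,\qquad k_l=\#\{k:s_k\ge\delta_l\},\qquad B_l=\{k:w_l^2<k\le k_l\}.$$
Choose $C_1\ge2C$ so large that $w_0\ge1$ and $k_0=0$. The sequences $w_l$ and $k_l$ are nondecreasing, and $k_l\to\infty$.

If $k\in B_l$, every $n\in[2^l,2^{l+1})$ occurs in the $k$th sum in (5). These $n$ contribute at least $C_1/(4w_l)$. The choice $M_l=1$ therefore satisfies
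$$C_0:=\sup_k\sum_{l:\,k\in B_l}\frac{\sqrt{M_l}}{w_l}<\infty,\qquad\sum_lM_l2^{-l}<\infty,\qquad L_l:=\frac1{\delta_l\sqrt{M_l}}\to\infty.\tag{7}$$
For later use, we allow any numbers $M_l\ge1$ that satisfy (7).

Whenever $k_l>k_{l-1}$, put $h_l=k_{l-1}+1$, and let $H$ be the set of these indices. Let $g_k$ be independent standard normal variables. Independently of them, draw one of the following types. Scores not mentioned are zero.

- Type $(1,l)$ has probability $p_l=c_0M_l2^{-l}$. Set $\xi_k=L_l^{1/2}g_k$ for $k\in B_l\setminus H$.
- Type $(2,l)$, present when $h_l$ is defined, has probability $p_l'=c_02^{-l}$. Set $\xi_{h_l}=(p_l')^{-1/2}g_{h_l}$.
- Type $0$ has the remaining probability $p$. Set $\xi_k=v_k^{1/2}g_k$ for $k\notin H$, where $pv_k=1-\sum_{l:k\in B_l}p_lL_l$.

Since $p_lL_l=c_0\sqrt{M_l}/w_l$, a sufficiently small $c_0\le1$ ensures $p\ge1/2$ and $1/2\le pv_k\le1$. The $\xi_k$ are then centered and orthonormal. By Lemma 1 they are the scores of some $P\in\mathcal P(\Gamma)$.

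We may treat the types as observed. Indeed, drawing them from their conditional law given the curves reproduces their joint law with the data under every $\beta$.

*Lower bound.* Fix $J\ge1$ and choose $l$ with $Jn\le2^l<2Jn$. The index $h=k_l+1$ equals $h_j$ for some $j>l$. With probability at least $1-np_j'\ge1-1/J$, the $h$th score vanishes on all $n$ curves. For large $n$, the assumption on the eigenvalues and regularity give
$$s_h\ge cs_{k_l}\ge c\delta_l\ge c\rho_n^2/J.$$
If $c_n\to0$, the vector whose only nonzero entry is $\theta_h=c_n\rho_n$ eventually lies in the ellipsoid. The law of the data under this vector is within $1/J$ of the null law in total variation. As $J$ is arbitrary, $\gamma_n(P,c_n\rho_n)\to1$.

*Upper bound.* Let $c_n\to\infty$. We may assume $2\le c_n\le\sqrt n$. Choose $l$ with $n/c_n\le2^l<2n/c_n$. On $\mathcal F(c_n\rho_n)$, regularity gives
$$w_l\le C_1n\rho_n^2=o(n|\theta|^2),\qquad\sum_{k>k_l}\theta_k^2\le\delta_l\le C_1|\theta|^2/c_n.\tag{8}$$
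Put $B=B_l\setminus H$ and $D=\{1,\dots,k_l\}\setminus B$.

We claim that $\#D=O(w_l^2)$. It suffices to bound $t=\#(H\cap[1,k_l])$. If $t\ge1$, at least $t/2$ levels $j\le l$ satisfy $k_j\ge h_j\ge\lceil t/2\rceil$. If also $\lceil t/2\rceil>w_l^2$, then $\lceil t/2\rceil\in B_j$ at all these levels, and (7) gives $t/(2w_l)\le C_0$. This proves the claim. We also have $\#D\le k_l\le\delta_l^{-1}\sum_ks_k=O(2^l)=o(n)$.

Let $\varepsilon_n=\min(c_n,L_l)^{-1/2}$, which tends to zero. Write $\theta_B$ and $\theta_D$ for the restrictions of $\theta$. We use two tests of the form (2) and reject if either rejects.

Suppose first that $|\theta_B|^2\ge\varepsilon_n|\theta|^2$. Let $A$ project onto the $N$ observations of type $(1,l)$. Since $np_l\asymp c_nM_l\to\infty$, we have $N/(np_l)\to1$ in probability. Given the types, $f^TAf$ has the law of $L_l|\theta_B|^2\chi_N^2$. Thus, with probability tending to one,
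$$\frac{f^TAf}{\sqrt d}\ge cL_l\sqrt{M_l}\,\varepsilon_n|\theta|^2=\frac{c\,\varepsilon_n|\theta|^2}{\delta_l}\ge c\,\varepsilon_nc_n,\qquad\frac{f^TAf}{d|\theta|^2}\ge c\,\varepsilon_nL_l.$$
Both bounds diverge, so Lemma 2 applies.

In the remaining case, (8) shows that $|\theta-\theta_D|^2=o(|\theta|^2)$. Let $A$ project onto the span of the score vectors $(\xi_{ik})_{i\le n}$, $k\in D$. Put $u_i=\sum_{k\in D}\theta_k\xi_{ik}$. Let $U_i=u_i^2$ for curves of type $0$ or $(2,j)$, and let $U_i=0$ otherwise. Only indices $h_j$ with $j\le l$ belong to $D$, so
$$\mathbb EU_i\ge|\theta_D|^2/2,\qquad\mathbb EU_i^2\le(6+3/p_l')|\theta_D|^4.$$
As $np_l'\to\infty$, Chebyshev's inequality gives $|u|^2\ge n|\theta_D|^2/4$ with probability tending to one.

Moreover, $\mathbb E|f-u|^2=o(n|\theta|^2)$ and $|Af|\ge|u|-|f-u|$. Hence $f^TAf\ge n|\theta|^2/5$ with probability tending to one. Since $\sqrt d=O(w_l)=o(n|\theta|^2)$ and $d=o(n)$, Lemma 2 applies again. All estimates are uniform in $\theta$. ∎

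**Remark.** The proof is unchanged if the ellipsoid is replaced by a set lying between two fixed dilations of it. It is also unchanged if a set $Z$, disjoint from $H$ and with $\#(Z\cap[1,k_l])=O(w_l^2)$, is removed from the supports of the type $(1,l)$ scores. In that case $pv_k=1$ on $Z$, and $Z\cap[1,k_l]$ joins $D$.

### 6.4 Proof of Theorem 4

The function $\Lambda$ is continuous, nondecreasing and piecewise smooth. Let $\ell(x)=x\Lambda'(x)/\Lambda(x)$. Then $\ell=0$ on $(1,e)$, and
$$\ell(x)=\frac{1+\ell(\log x)}{\log x}\qquad(x>e).$$
This gives $\ell\le1$ on $(e,e^e)$, and then $\ell\le2/e$ beyond $e^e$ by induction. Hence $\Lambda(x)/x$ is nonincreasing, $\Lambda(x)\le x$, and $\log x\le\Lambda(x)\le\log^2x$ for $x>e$. In particular $\rho_n^*$ is regular.

Put $F(x)=\int_1^x\{t\Lambda(t)\}^{-1}dt$. The substitution $u=\log t$ shows that
$$F(e^x)=F(x)+1\qquad(x\ge1).\tag{9}$$

Consider (5) for $\rho_n^*$ with $C=1$. Every $n$ in the $k$th sum satisfies $1/s_k\le n\le e^k$, and $1/s_k\ge k$ for large $k$. Each sum is therefore finite, and for large $k$ it is at most $1+F(e^k)-F(k)=2$. Condition (5) passes to every $\rho_n\gtrsim\rho_n^*$, so Theorem 3 proves the first assertion.

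Suppose next that $\limsup_n\gamma_n(P,c\rho_n^*)<\gamma<1$. Uniformly over $k^{2r+1}\le n\le\exp(k^{1/5})$, we have $\Lambda(n)/n=o(s_k)$ and $\Lambda(n)=o(\sqrt k)$ as $k\to\infty$. These $n$ thus belong to the set $\mathcal N$ of Theorem 2(b) for the sequence $c\rho_n^*$. By (9), the sum of $1/\{n\Lambda(n)\}$ over this range equals
$$1-\int_{k^{1/5}}^{k^{2r+1}}\frac{dt}{t\Lambda(t)}+o(1).$$
The integral is at most $\log(10r+5)/\Lambda(\tfrac15\log k)$, which tends to zero. Inequality (4) now gives $c^{-2}\le64/(1-\gamma)^2$, that is, $\gamma\ge1-8c$. This proves (a).

In case (b), $\max_k\min(s_k,\sqrt k/n)\le C\{\log(2n)\}^{1/2}/n$. If $\rho_n\gtrsim(\log n)^{1/4}n^{-1/2}$, the sums in (5) are empty for large $C$.

Otherwise $N\rho_N^2=o(\sqrt{\log N})$ along a subsequence. Take $k=\lfloor(\log N)/(8r)\rfloor$, so that $s_k\ge cN^{-1/4}$. For any fixed $C$, regularity eventually places every $n\in[\sqrt N,N]$ in the $k$th sum. That sum is at least $c\log N/(N\rho_N^2)$, which diverges. Theorem 3 completes the proof. ∎

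### 6.5 Proof of Theorem 5

Let $P\in\mathcal P_{q,b}$ and $Q_k=kV_k$. The variables $k^{-2b}Q_k$ tend to zero almost surely and are bounded by $\sum_jj^{-2b}\xi_j^2$. Dominated convergence gives
$$\mathbb EQ_k^{q/2}=o(k^{bq}).\tag{10}$$

*Upper bound.* Fix $0<a\le a_-$ and $c>0$, and consider $\mathcal F(cn^{-a})$. Let $k=\lceil Jn^{a/r}\rceil$ with $J$ large and fixed. Then $\sum_{j>k}\theta_j^2\le s_k\le CJ^{-2r}|\theta|^2$. Since $a\le a_1$, (10) gives, for every $\eta>0$,
$$\mathbb E[Q_k;\,Q_k>\eta n]\le(\eta n)^{1-q/2}\,\mathbb EQ_k^{q/2}\to0.$$

Put $u_i=\sum_{j\le k}\theta_j\xi_{ij}$ and $U_i=u_i^2\mathbf 1\{Q_{k,i}\le\eta n\}$. Because $u_i^2\le|\theta|^2Q_{k,i}$, for large $n$ we have
$$\mathbb EU_i\ge|\theta|^2/2,\qquad\mathbb EU_i^2\le\eta n|\theta|^4.$$
Chebyshev's inequality gives $\mathbb P(|u|^2<n|\theta|^2/4)\le16\eta$. Markov's inequality gives $\mathbb P(|f-u|^2>n|\theta|^2/16)\le CJ^{-2r}$. As $\eta$ and $J$ are arbitrary, $\mathbb P(|f|^2\ge n|\theta|^2/16)\to1$ uniformly.

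By Lemma 3, the spline test attains $n^{-a_-}$. If moreover $a<a_0$, it gives $\gamma_n(P,cn^{-a})\to0$ for every $c>0$, so $n^{-a}$ is not the minimax rate.

*Lower bound.* Put $\omega=1-2a_+$. Then
$$0<\omega\le\frac{q-2}{4bq-\min(q,4)}.$$
Take $\rho=C_2n^{-a_+}$ and $k=\lceil Jn^{2\omega}\rceil$, with $C_2$ and $J$ fixed. The first term of (3) is at most $2C_2^4/J$.

If $q\le4$, then by (10) the second term is at most
$$2n\rho^q\,\mathbb EV_k^{q/2}=o\big(n^{\{\omega(4bq-q)-(q-2)\}/2}\big)=o(1).$$
If $q>4$, Hölder's inequality and $\mathbb EV_k=1$ give $\mathbb EV_k^2\le(\mathbb EV_k^{q/2})^{2/(q-2)}$. The second term is then at most
$$2n\rho^4\,\mathbb EV_k^2=o\big(n^{\omega(4bq-4)/(q-2)-1}\big)=o(1).$$

When $a_+=a_0$, take $J=1$. The requirement $\rho^2\le s_k$ holds for small $C_2$, and letting $C_2\to0$ gives the lower bound in (a).

When $a_+>a_0$, we have $\rho^2=o(s_k)$ for all fixed $C_2$ and $J$. Letting $J\to\infty$ shows that $\gamma_n(P,C_2n^{-a_+})\to1$ for every $C_2$, so $n^{-a_+}$ is not attainable. This proves (a) and the necessity in (b).

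*Existence.* The Gaussian law belongs to every class. Part (a), applied to $\mathcal P_{8r+2,r}$, shows that its minimax rate is $n^{-a_0}$.

Now let $a_-<a<a_+$ with $a\ne a_0$, and put $\omega=1-2a$. We have $a>a_1$. This is immediate if $a<a_0$. If $a>a_0$, then $a_2>a_0$, which implies $(q-2)/(4bq)<1/(4r+1)$ and hence $a_1<a_0$.

Use the construction of Section 6.3 with $\rho_n=n^{-a}$ and $M_l=2^{\mu l}$. Take $\mu=0$ if $a<a_0$ or $q\le4$. Otherwise take $\mu$ slightly smaller than $2\omega$, noting that $\omega<1/3$ in this case. Condition (7) holds, so the minimax rate is $n^{-a}$.

It remains to check (6). We use Minkowski's inequality given the type. Type $0$ contributes a finite amount since $b>1/2$. As $h_l\asymp2^{la/r}$, type $(2,l)$ contributes $O(2^{l(q/2-1-abq/r)})$, which is summable because $a>a_1$.

If $a<a_0$, the sets $B_l$ are eventually empty and we are done. If $a>a_0$, type $(1,l)$ contributes at most
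$$Cp_l(L_lw_l^{2-4b})^{q/2}\asymp2^{lx(\mu)},\qquad x(\mu)=\mu-1+\frac q2\Big\{1-\frac\mu2-(4b-1)\omega\Big\}.$$
Here
$$2x(0)=q-2-\omega(4bq-q),\qquad2x(2\omega)=q-2-\omega(4bq-4).$$
Since $a<a_2$, the first quantity is negative when $q\le4$ and the second when $q>4$. Thus $x(\mu)<0$ for our choice of $\mu$, and (6) holds. ∎

## 7. Proofs of Propositions and Lemmas

*Proof of Proposition 1.* Let $k=\lceil n^{2/(4r+1)}\rceil$, and let $\Xi$ contain the first $2k$ scores. The $k$ smallest eigenvalues of $\Xi^T\Xi$ are at most $\operatorname{tr}(\Xi^T\Xi)/k=O_p(n)$. Place the random signs of Section 6.2 on the corresponding eigenvectors. The prior is supported on $\mathcal F(\rho_n)$ because $\rho_n^2=o(s_{2k})$. Now $W=O_p(n^2\rho_n^4/k)=o_p(1)$, so the conditional total variation distance tends to zero in probability. ∎

*Proof of Proposition 2.* Let $e_j$ be the eigenfunctions of $K$. For $a=a_0$, take the Gaussian predictor $\sum_kk^{-b}g_ke_k$.

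Otherwise choose $b'\in(1/2,b)$ so close to $b$ that $a$ remains in the interval $(a_-,a_+)$ computed with $b'$. Take the scores of Section 6.5 for the sequence $k^{-2r}$. They satisfy (6) with $q=4$ and $b'$.

The set $H$ has $O(\log k)$ elements below $k$. We can therefore choose $Z=\{z_1,z_2,\dots\}$ disjoint from $H$, with $z_1\ge4$ and $z_{i+1}\ge4z_i$. Modify the scores as in the Remark. This preserves (6) and gives $\mathbb E\xi_k^4\le6$ on $Z$.

For $j=0,1,\dots$, form $I_j$ by adding the first unused elements of $Z$ to the integers in $[2^j,2^{j+1})\setminus Z$ until it has $N_j=2^{\lceil2b'j\rceil}$ elements. These sets partition the positive integers, and $\mathbb E(\sum_{k\in I_j}\xi_k^2)^2\le CN_j^2$. Given the type, the scores are independent and normal. Hence, for any real coefficients $t_k$,
$$\mathbb E\Big(\sum_{k\in I_j}t_k\xi_k\Big)^4\le CN_j^2\max_kt_k^4.\tag{11}$$

Set $\tau(k)=2k$ for $k\notin Z$. For $z_i\in I_j$, let $\tau(z_i)$ be an odd integer nearest to $x_i=(z_i^r2^{-bj})^{1/m}$. Every $I_j$ with $j\ge1$ meets $Z$, so $x_1\ge4$ and $x_{i+1}\ge4x_i$. Thus $\tau$ is injective. Define
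$$X=\sum_j2^{-bj}\sum_{k\in I_j}\xi_ke_{\tau(k)}.$$
By (11), $\sup_t\{\mathbb EX(t)^4\}^{1/4}\le C\sum_j2^{-bj}N_j^{1/2}<\infty$.

The operator $K^{1/2}\Gamma K^{1/2}$ is diagonal, with entries $2^{-2bj}\kappa_{\tau(k)}\asymp k^{-2r}$ for $k\in I_j$. So $s_k\asymp k^{-2r}$, and the minimax rate is $n^{-a}$ by the Remark.

On the span of $\{e_{\tau(k)}:k\in I_j\}$, the covariance is $2^{-2bj}I$. Since $N_j$ is a power of two, this space has an orthonormal Hadamard basis, with all coefficients equal to $\pm N_j^{-1/2}$. By (11), these eigenfunctions satisfy the inequality in (A1).

Finally we make the positive eigenvalues simple, so that no choice of eigenfunctions is involved. Let $T$ multiply the Hadamard functions by factors that separate the eigenvalues, and let it be the identity on their orthogonal complement. The blocks are finite dimensional and invariant under $K$. The factors can therefore be taken so close to one that $\|K^{-1/2}(T-I)K^{1/2}\|\le1/2$ and the $Te_{\tau(k)}$ stay uniformly bounded. Then $TX$ satisfies (A1). Since $\langle\beta,TX\rangle=\langle T\beta,X\rangle$ and $T$ is an isomorphism of $\mathcal H(K)$, the order of $s_k$ and the minimax rate are unchanged. ∎

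**Lemma 1.** *Every centered orthonormal sequence of random variables $(\xi_k)$ has the law of the scores under some $P\in\mathcal P(\Gamma)$.*

*Proof.* The functions $u_k=s_k^{-1/2}\Gamma^{1/2}K^{1/2}\varphi_k$ are orthonormal. Complete them to a basis with functions $u_j'$. With independent standard normal variables $g_j'$, independent of the scores, put
$$X=\sum_k\xi_k\Gamma^{1/2}u_k+\sum_jg_j'\Gamma^{1/2}u_j'.$$
The series converges in mean square because $\Gamma$ has finite trace. Its covariance is $\Gamma$, and $\langle X,K^{1/2}\varphi_k\rangle=s_k^{1/2}\xi_k$. ∎

**Lemma 2.** *Suppose that*
$$\frac{f^TAf}{\sqrt d+d\|\beta\|_\Gamma^2}\to\infty$$
*in probability, uniformly over a sequence of alternative sets. If $z\to\infty$ sufficiently slowly, both errors of (2) tend to zero uniformly.*

*Proof.* Condition on $A$ and the curves, and let $1\le z\le\sqrt n$. Put $A_0=A-n^{-1}(\operatorname{tr}A)I$, so that $\operatorname{tr}A_0=0$ and $\operatorname{tr}A_0^2\le d$.

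Under $H_0$, rejection means $\epsilon^TA_0\epsilon>z\sqrt d\,|\epsilon|^2/n$. By Chebyshev's inequality, applied to $\epsilon^TA_0\epsilon$ and to $|\epsilon|^2$, the level is at most $8/z^2+8/n$.

Let $t$ be the right side of (2) and put $\Delta=f^TAf$. The test rejects when $\mathbf Y^T(A-tI)\mathbf Y>0$. This statistic has mean $\Delta-t|f|^2-z\sqrt d$. On the event
$$\Delta\ge2(t|f|^2+z\sqrt d),\tag{12}$$
the mean is at least $\Delta/2$, and $t\le1/2$. The variance is then
$$2\operatorname{tr}\{(A-tI)^2\}+4|(A-tI)f|^2\le4d+8\Delta.$$
The conditional type II error on (12) is thus at most $16d/\Delta^2+32/\Delta\le20/z$.

Since $t\le2zd/n$ and $\mathbb E|f|^2=n\|\beta\|_\Gamma^2$, the probability of (12) tends to one uniformly for every fixed $z$. It therefore does so when $z$ diverges sufficiently slowly. ∎

**Lemma 3.** *Let $s_k\asymp k^{-2r}$ and $n^{a_0}\rho_n\to\infty$. If $\mathbb P(|f|^2\ge n\|\beta\|_\Gamma^2/16)\to1$ uniformly over $\mathcal F(\rho_n)$, both errors of the spline test tend to zero uniformly over $\mathcal F(\rho_n)$.*

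*Proof.* Write $\beta=K^{1/2}g$ with $\|g\|\le1$. Then $f=\Phi g$ for a linear map $\Phi$ with $\Phi\Phi^*=\Sigma$. Hence
$$|f|^2-f^TAf=|(I-S)f|^2\le\sup_{x\ge0}\frac{(n\lambda)^2x}{(x+n\lambda)^2}=\frac{n\lambda}4.$$
Next, $\Sigma=\sum_js_j\xi_{\cdot j}\xi_{\cdot j}^T$, where $\xi_{\cdot j}=(\xi_{ij})_{i\le n}$. The first $k$ terms have total rank at most $k$. So the eigenvalues of $\Sigma$ beyond the $k$th sum to at most the trace of the remaining terms. Taking $k=\lceil\lambda^{-1/(2r)}\rceil$ gives
$$\mathbb E\operatorname{tr}S\le k+\lambda^{-1}\sum_{j>k}s_j\le Cn^{2/(4r+1)}=C(n\lambda)^2.$$
Since $A\le2S$, it follows that $\sqrt d=O_p(n\lambda)$ and $d=o_p(n)$. As $\lambda=o(\rho_n^2)$, Lemma 2 applies. ∎
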